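\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\wbar}{\bar{w}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{The Discoverable Network in Routing Games with an Unknown State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an information system that guides non-atomic travelers through a network with an unknown state and observes noisy costs only on the edges they use. The system commits to a policy of private route recommendations. Each traveler sees only the date and her own recommendation, and must be willing to obey it. For bounded, continuous and strongly increasing edge costs, we determine exactly what the system can discover, in every network and under every prior. There is a polytope of edge loads, the \emph{least rest set}, that does not depend on the noise and that no obedient policy ever leaves. A single obedient policy converges almost surely to the complete information equilibrium of the subnetwork that this polytope uses. This gives a necessary and sufficient condition for complete learning to be attainable. Because the system can threaten congestion, it can discover edges that no public broadcast reaches. We also give the exact answer when the system may add arbitrarily small tolls and rebates that are disclosed after the trip. On series-parallel networks whose expected edge costs at full load are comparable and sufficiently large relative to free-flow times, such payments make learning complete. On the Wheatstone network they need not.
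\end{abstract}

\textbf{keywords:}
Routing games, Strategic learning, Incentivized exploration, Information design, Bayes correlated Wardrop equilibrium.

\section{Introduction}\label{sec:intro}

After a disruption, navigation services find out the condition of a road network from the vehicles that drive on it. A road that nobody takes produces no data. \citet{wu2019} modeled this feedback as a repeated routing game in which an information system broadcasts its Bayesian belief and travelers play the corresponding Wardrop equilibrium. They showed that play converges to a rest point, a form of self-confirming equilibrium \citep{fudenberg1993}, at which a useful edge may stay empty forever. They proposed incentivizing exploration as a direction for further work. In this paper, we determine how much of this failure an information system can repair when it cannot order anyone to take a route.

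We keep their routing game and their feedback, and let the system choose what to say (Sec.~\ref{sec:model}). In each stage, it sends every traveler a private route recommendation, according to a policy to which it has committed. A traveler knows the prior, the policy and the stage number, but sees nothing of the history. The policy is \emph{obedient} if each recommended route has the lowest expected cost given the recommendation. We allow several origin-destination pairs and an arbitrary prior, which may be nonparametric and correlated across edges. Edge costs are bounded and continuous, with slopes bounded away from zero.

Our work connects two lines of research. The first studies learning in games with an unknown state. \citet{wu2022} show that local exploration leads to the complete information equilibrium in concave games, but do not ask whether players would agree to explore. \citet{macault2022} obtain complete learning on series-parallel networks with unbounded costs when a random demand comes arbitrarily close to the network capacity.

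The second studies incentivized exploration, introduced by \citet{kremer2014} and developed for bandits and semi-bandits by \citet{mansour2020}, \citet{sellke2021} and \citet{hu2022}. \citet{li2025} study selective disclosure on parallel paths. The closest work is \citet{mansour2016}, who treat games with finitely many players, actions and states. For noiseless payoffs, they give an algorithm that finds all explorable action profiles. For noisy payoffs, they compete with policies whose incentive constraints hold with a fixed positive slack. That benchmark does not suit non-atomic routing: without side information, the first stage must be a Wardrop equilibrium, and travelers who split between two routes have no slack. Moreover, the set of loads is a continuum, and cost functions may have to be learned on whole intervals.

Our main result (Theorem~\ref{thm:main}) replaces rest points by \emph{rest sets}. Roughly, a polytope of loads is a rest set if knowing all the costs that can be observed in it gives no traveler a reason to leave it. We show that there is a least rest set, and that it is exactly the set of loads that obedient policies can produce. We call the edges that it uses the \emph{discoverable network}. One obedient policy converges almost surely to the true equilibrium of this network. Thus, what can be reached once with positive probability can be learned with probability one, and noise is never the obstacle.

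The proof draws on several known ideas. Hiding exploration in rare events, and alternating between what is known and what can be explored, come from \citet{kremer2014} and \citet{mansour2016, mansour2020}. The Markov chain in Lemma~\ref{lem:minimal} is the dual reduction of \citet{myerson1997}, which builds on \citet{hart1989} and \citet{nau1990}. Our closed menus are analogues of the absorbing retracts of \citet{kalai1984}. Lemma~\ref{lem:confine} extends, from a point to a set, the uniqueness of correlated equilibrium under a convex potential \citep{neyman1997, koessler2023}. What makes them fit together here is that a smallest closed menu has two properties at once. Congestion confines all obedient play to its polytope, and within that polytope every incentive constraint that does not hold automatically can be made strict.

We then draw consequences (Sec.~\ref{sec:analysis}). The lowest long-run cost of an obedient policy is the value of a one-shot information design problem (Proposition~\ref{prop:cost}). Complete learning is attainable exactly when the true equilibrium lies in the discoverable network (Proposition~\ref{prop:complete}). With arbitrarily small secret tolls and rebates, the discoverable routes are the least set that is strictly closed under best responses (Theorem~\ref{thm:tolls}). They cover every edge of a series-parallel network whose expected costs at full load are comparable and large enough (Proposition~\ref{prop:sp}). Sec.~\ref{sec:conclude} discusses the limits of these results.

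\section{Model}\label{sec:model}

We begin with the stage game, and then describe what the information system observes and recommends.

\subsection{Routing Game}

The network has a finite set of edges $\E$ and a finite set of origin-destination pairs. Pair $o$ has demand $D_o>0$ and a finite set $\R_o$ of routes, which are distinct subsets of $\E$. Let $D=\sum_o D_o$, and let $\R$ be the disjoint union of the $\R_o$. A routing strategy $q\in\prod_o\Delta(\R_o)$ gives the share $q_r$ of its pair's demand that takes each route $r$. For $r\in\R_o$, let $a_r\in\mathbb{R}^{\E}$ equal $D_o$ on the edges of $r$ and zero elsewhere. The edge load vector of $q$ is
\[
w(q)=\sum_{r\in\R}q_ra_r .
\]
Let $W$ be the polytope of all load vectors.

The state $s$ is drawn once from a prior on a standard Borel space $\St$. It determines the edge cost functions $\ell^s_e:[0,D]\to\mathbb{R}$, which are measurable in $s$. We write $\ell^s(w)=(\ell^s_e(w_e))_{e\in\E}$. If the load in stage $k$ is $w^k$, the realized cost of edge $e$ is $c^k_e=\ell^s_e(w^k_e)+\epsilon^k_e$. We assume the following throughout.
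\begin{itemize}
\item[(A1)] There are constants $M,\alpha>0$ such that every $\ell^s_e$ is continuous, $|\ell^s_e|\le M$, and $\ell^s_e(z')-\ell^s_e(z)\ge\alpha(z'-z)$ whenever $z'\ge z$.
\item[(A2)] The noise vectors $\epsilon^k$ are i.i.d., independent of $s$, and have mean zero and finite variance.
\end{itemize}
With $\|\cdot\|$ the Euclidean norm, (A1) gives
\begin{equation}\label{eq:mono}
\ip{\ell^s(w)-\ell^s(w')}{w-w'}\ge\alpha\|w-w'\|^2 .
\end{equation}
The complete information equilibrium load $w^{s*}$ is the unique $w\in W$ such that $\ip{\ell^s(w)}{w'-w}\ge0$ for all $w'\in W$ \citep{beckmann1956}. The equilibrium of a subnetwork is defined in the same way, keeping only the routes that it contains.

\subsection{Information and Recommendations}

The system has a private source of randomness, independent of the state and the noise. It may also have side information, such as sensor readings, given by a random variable that generates a $\sigma$-algebra $\G_0$ on $\St$. The main case is that $\G_0$ is the trivial $\sigma$-algebra $\T$. Under a \emph{policy}, each stage $k=1,2,\dots$ proceeds as follows.

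\noindent\emph{Step 1:} The system chooses $q^k$ as a measurable function of its side information, its randomness and its past observations.\\
\emph{Step 2:} It privately recommends each route $r$ to a uniformly random share $q^k_r$ of the travelers of that pair. The resulting load is $w^k=w(q^k)$.\\
\emph{Step 3:} It observes $c^k_e$ for the edges with $w^k_e>0$.

\begin{definition}\label{def:obedient}
A random routing strategy $q$ is obedient if
\begin{equation}\label{eq:obedient}
\Ex\big[q_r\ip{\ell^s(w(q))}{a_{r'}-a_r}\big]\ge0\qquad\text{for all $o$ and all $r,r'\in\R_o$}.
\end{equation}
A policy is obedient if every $q^k$ is obedient.
\end{definition}

Condition \eqref{eq:obedient} says that a traveler who is told $r$ does not gain by taking $r'$. It is the Bayes correlated Wardrop equilibrium condition \citep{das2017, koessler2023}. Equilibrium play after any other kind of message also satisfies it, since a traveler who chooses $r$ could have chosen $r'$. In particular, the public belief dynamics of \citet{wu2019} is an obedient policy.

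Probabilities include the draw of the state. If $\St$ is finite and the prior has full support, a statement that holds with probability 1 (w.p.1) therefore holds w.p.1 in every state.

For a $\sigma$-algebra $\G$ on $\St$, let $\ell^{\G}$ be the posterior mean of the cost functions given $\G$, computed from a regular conditional distribution. These functions satisfy (A1). Let $w^{\G}$ be their equilibrium load, and let $q^{\G}$ be the strategy of least norm that induces it. Both are $\G$-measurable, and $q^{\G}$ is obedient.

We call a random vector \emph{$\G$-informed} if it equals $\varphi(s,U)$ w.p.1, where $U$ is a random sequence independent of $s$ and $\varphi$ is $\G\otimes\text{Borel}$-measurable. For instance, $U$ may consist of the noise and the system's randomness. If $(w,g)$ is $\G$-informed, with $w\in W$ and $g$ bounded, then conditioning on $\G$ and $U$ gives
\begin{equation}\label{eq:tower}
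\Ex\ip{\ell^s(w)}{g}=\Ex\ip{\ell^{\G}(w)}{g}.
\end{equation}

\section{Convergence of Learning Dynamics}\label{sec:convergence}

In this section, we identify the loads that obedient policies can reach, and construct a policy that learns the equilibrium among them. The statement needs two notions: the information that a set of loads reveals, and the closedness of a menu.

For a polytope $K\subseteq W$, let $\E(K)$ be the set of edges used by some load in $K$. Let $\G(K)$ be the $\sigma$-algebra generated by $\G_0$ and the costs $\ell^s_e(w_e)$ with $w\in K$ and $w_e>0$. If $e\in\E(K)$, the loads with $w_e>0$ are dense in $K$. Hence, by continuity, w.p.1,
\begin{equation}\label{eq:agree}
\ell^{\G(K)}_e(w_e)=\ell^s_e(w_e)\qquad\text{for all $w\in K$ and $e\in\E(K)$}.
\end{equation}

A \emph{menu} $v$ gives each pair $o$ a finite nonempty set $I_o$ of \emph{items}. Item $i\in I_o$ is a lottery $b_i\in\Delta(\R_o)$, with load $v_i=\sum_rb_{ir}a_r$. To \emph{play} a point $x$ of $X=\prod_o\Delta(I_o)$ is to use the strategy $xb$, given by $(xb)_r=\sum_ix_ib_{ir}$. Its load is $v(x)=\sum_ix_iv_i$. The polytope of the menu is $K(v)=\{v(x):x\in X\}$.

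\begin{definition}\label{def:rest}
A menu $v$ is $\G$-closed if, for every $o$ and $r\in\R_o$, there is a fixed $\beta_r\in\Delta(I_o)$ such that $y_r=\sum_i\beta_{ri}v_i$ satisfies
\begin{equation}\label{eq:closed}
\ip{\ell^{\G}(w)}{y_r-a_r}\le0\qquad\text{for all $w\in K(v)$, w.p.1}.
\end{equation}
A polytope $K$ is a rest set if $K=K(v)$ for some $\G(K)$-closed menu $v$.
\end{definition}

In a closed menu, every route has a substitute made of menu items that is never worse, whatever $\G$ reveals and whichever load in $K(v)$ occurs. The menu of all routes is always closed, so $W$ is a rest set. A single load is a rest set exactly when it remains an equilibrium, w.p.1, after the side information and the true costs on its used edges are revealed. In this sense, rest sets generalize rest points. Taking conditional expectations shows that a $\G'$-closed menu is also $\G$-closed for every $\G\subseteq\G'$.

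\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] There is a rest set $K^*$ that is contained in every rest set. It is the polytope of a menu whose lotteries have disjoint supports.
\item[(ii)] Under every obedient policy, $w^k\in K^*$ for all $k$, w.p.1. Conversely, each point of $K^*$ occurs as a load with positive probability under some obedient policy.
\item[(iii)] Let $\wbar^s$ be the complete information equilibrium load of the subnetwork $\E^*=\E(K^*)$. There is an obedient policy under which
\[
\lim_{k\to\infty}w^k=\wbar^s,\qquad\text{w.p.1}.
\]
If the cost functions are Lipschitz, uniformly in $s$, the policy can be chosen so that also $\Ex\|w^k-\wbar^s\|=O(k^{-1/2})$. The constant depends on the instance.
\end{itemize}
\end{theorem}

The discoverable network $\E^*$ thus has two properties.
\begin{enumerate}
\item \emph{Nothing outside it is ever tried.} No obedient policy sends traffic to another edge, even with small probability.
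\item \emph{Its equilibrium is always learned.} One policy succeeds in almost every state, and neither $\E^*$ nor the limit depends on the noise distribution.
\end{enumerate}
The exponent in (iii) cannot be improved in general. Take two parallel edges with unit demand, costs $w_1$ and $w_2+s$, standard Gaussian noise, and $s$ uniform on $[-\frac12,\frac12]$. Then $\wbar^s_1=(1+s)/2$ must be estimated from at most $k$ Gaussian observations of $s$.

We prove the theorem in four steps.

\medskip
\noindent\textbf{First, congestion confines obedient play to rest sets.}

\begin{lemma}\label{lem:confine}
Let $v$ be $\G$-closed, and let $q$ be $\G$-informed and obedient. Then $w(q)=\sum_rq_ry_r=v(q\beta)\in K(v)$, w.p.1.
\end{lemma}
\begin{proof}
Put $w=w(q)$ and $y=\sum_rq_ry_r\in K(v)$. Each $y_r$ is a convex combination of vectors $a_{r'}$ of the same pair as $r$. So \eqref{eq:obedient} gives $\Ex[q_r\ip{\ell^s(w)}{y_r-a_r}]\ge0$, and summing over $r$ gives $\Ex\ip{\ell^s(w)}{y-w}\ge0$. By \eqref{eq:tower}, and \eqref{eq:closed} applied at the load $y$,
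\[
\Ex\ip{\ell^s(y)}{y-w}=\Ex\sum_rq_r\ip{\ell^{\G}(y)}{y_r-a_r}\le0 .
\]
Subtracting and using \eqref{eq:mono}, we obtain $\alpha\,\Ex\|y-w\|^2\le0$.
\end{proof}

The lemma has three consequences.

\emph{Obedient policies stay in every rest set $K$.} If $w^1,\dots,w^{k-1}\in K$, then by \eqref{eq:agree} and induction, all observations so far are $\G(K)$-informed. Hence so is $q^k$, and Lemma~\ref{lem:confine} gives $w^k\in K$.

\emph{Closed menus contain equilibria.} If $v$ is $\G$-closed, then $x^{\G}=q^{\G}\beta$ satisfies $v(x^{\G})=w^{\G}$. For items $i,j$ of the same pair, the load $w^{\G}+x^{\G}_i(v_j-v_i)$ lies in $W$. Therefore, w.p.1,
\begin{equation}\label{eq:eqmargin}
x^{\G}_i\ip{\ell^{\G}(w^{\G})}{v_j-v_i}\ge0 .
\end{equation}
Since $v$ is also $\T$-closed, the same holds for a constant $x^{\T}$ that represents the equilibrium under the prior.

\emph{A rest set $K$ contains the true equilibrium of the subnetwork $\E(K)$.} Indeed, $w^{\G(K)}$ lies in $K$. By \eqref{eq:agree}, the routes inside $\E(K)$ have the same costs at this load under $\ell^s$ as under $\ell^{\G(K)}$. So $w^{\G(K)}$ is that equilibrium, w.p.1.

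\medskip
\noindent\textbf{Second, a smallest closed menu admits strict incentives.}

Fix a menu. The \emph{margins} of a random $x\in X$ are the numbers
\[
m_{ij}(x)=\Ex\big[x_i\ip{\ell^s(v(x))}{v_j-v_i}\big],
\]
where $i\ne j$ are items of the same pair. The integrand is continuous in $x$ and bounded in absolute value by $B=MD|\E|$. Hence margins are continuous under convergence in probability. If an independent coin chooses between two random points, the margins are the corresponding averages.

\begin{lemma}\label{lem:minimal}
Let $v$ be a $\G$-closed menu with the fewest items.
\begin{itemize}
\item[(a)] Some $\G$-informed $x\in X$ has all margins positive.
\item[(b)] The lotteries $b_i$ have disjoint supports. If $b_{ir}>0$, then $\ip{\ell^{\G}(w)}{a_r-v_i}=0$ for all $w\in K(v)$, w.p.1.
\item[(c)] If $x$ is $\G$-informed and has nonnegative margins, then $xb$ is obedient.
\item[(d)] $K(v)\subseteq K(v')$ for every $\G$-closed menu $v'$.
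\end{itemize}
\end{lemma}
\begin{proof}
(a) If every pair has one item, there is nothing to prove. Otherwise, suppose that (a) fails. The margin vectors of $\G$-informed points form a convex set that misses the open positive orthant. By separation, there are $\lambda_{ij}\ge0$, not all zero, such that $\sum\lambda_{ij}m_{ij}(x)\le0$ for every $\G$-informed $x$.

Let $\Lambda$ be the generator of the Markov chain on items with jump rates $\lambda_{ij}$. It has one diagonal block for each pair. Let $p(x)$ be the column vector with entries $p_i(x)=\ip{\ell^{\G}(v(x))}{v_i}$, and put
\[
\psi(x)=x\Lambda p(x)=\sum_{i\ne j}\lambda_{ij}x_i\big(p_j(x)-p_i(x)\big).
\]
By \eqref{eq:tower}, $\Ex\psi(x)\le0$ for every $\G$-informed $x$. By \eqref{eq:eqmargin}, $\psi(x^{\G})\ge0$. Given a fixed $x\in X$, consider the $\G$-measurable point that equals $x$ when $\psi(x)>0$ and equals $x^{\G}$ otherwise. It shows that $\Ex\max\{\psi(x),0\}\le0$. By continuity, we conclude that w.p.1, $\psi\le0$ on all of $X$.

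Now let $x\in X$ satisfy $x\Lambda=0$, and let $i\in I_o$. Let $x(t)$ be obtained from $x$ by moving a fraction $t$ of the weight of pair $o$ to item $i$. Then $x(t)\Lambda$ is $t$ times row $i$ of $\Lambda$, so
\[
\big(\Lambda p(x(t))\big)_i=\psi(x(t))/t\le0 .
\]
Letting $t\downarrow0$ gives $\Lambda p(x)\le0$. The matrices $e^{t\Lambda}$ are nonnegative, so $e^{t\Lambda}p(x)$ is nonincreasing in $t$. Thus $P=\lim_{t\to\infty}e^{t\Lambda}$ satisfies
\begin{equation}\label{eq:superharmonic}
Pp(x)\le p(x)\qquad\text{whenever $x\in X$ and $x\Lambda=0$}.
\end{equation}

Form a new menu with one item for each closed communicating class of the chain, by averaging the old items under the stationary distribution of that class. Its polytope is $\{v(x):x\in X,\ x\Lambda=0\}$. Each row of $P$ is a mixture of these stationary distributions, so $y_r'=\sum_j(\beta_rP)_jv_j$ is a mixture of new items of the pair of $r$. For $w=v(x)$ with $x\Lambda=0$, \eqref{eq:superharmonic} and \eqref{eq:closed} give
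\[
\ip{\ell^{\G}(w)}{y_r'}=\beta_rPp(x)\le\beta_rp(x)=\ip{\ell^{\G}(w)}{y_r}\le\ip{\ell^{\G}(w)}{a_r}.
\]
So the new menu is $\G$-closed. It has fewer items, because $\{i\}$ is not a closed class when some $\lambda_{ij}>0$. This is a contradiction.

(b) Average \eqref{eq:closed} over $r$ with weights $b_{ir}$ to get $\sum_j(b\beta)_{ij}\ip{\ell^{\G}(w)}{v_j-v_i}\le0$. Take $w=v(x)$ with $x$ as in (a), multiply by $x_i$, and take expectations. This gives $\sum_{j\ne i}(b\beta)_{ij}m_{ij}(x)\le0$, so $(b\beta)_{ij}=0$ for $j\neq i$. Hence $b_{ir}>0$ forces $\beta_{ri}=1$, and the supports are disjoint. For such $r$, \eqref{eq:closed} reads $\ip{\ell^{\G}(w)}{v_i-a_r}\le0$. The $b_i$-average of the left side is zero, so equality holds.

(c) Let $q=xb$ and $w=v(x)$. A route outside all the supports is never recommended. If $b_{ir}>0$, then $q_r=x_ib_{ir}$. By \eqref{eq:tower}, (b) and \eqref{eq:closed}, for every $r'$ of the same pair,
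\[
\Ex\big[q_r\ip{\ell^s(w)}{a_{r'}-a_r}\big]
\ge b_{ir}\,\Ex\big[x_i\ip{\ell^{\G}(w)}{y_{r'}-v_i}\big]
=b_{ir}\sum_{j\ne i}\beta_{r'j}m_{ij}(x)\ge0 .
\]

(d) Fix $x'\in X$. Play $x'$ with a small positive probability, and the point from (a) otherwise. By (c), this is obedient. Lemma~\ref{lem:confine} applied to $v'$ gives $v(x')\in K(v')$.
\end{proof}

By (d), all smallest $\G$-closed menus have the same polytope, which we denote by $K[\G]$. It increases with $\G$. Starting from the side information $\G_0$, define
\[
K_n=K[\G_n],\qquad\G_{n+1}=\G(K_n),\qquad n=0,1,\dots
\]
Both sequences increase, by induction. The size of a smallest $\G_n$-closed menu is nondecreasing in $n$ and at most $|\R|$. So it takes the same value at $n$ and $n+1$ for some $n<|\R|$. A smallest $\G_{n+1}$-closed menu $v^*$ is then also a smallest $\G_n$-closed menu. Hence $K_{n+1}=K_n$. We define $K^*$ to be this polytope, and put $\G^*=\G(K^*)=\G_{n+1}$.

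The menu $v^*$ shows that $K^*$ is a rest set. Let $K$ be any rest set. If $\G_n\subseteq\G(K)$, the menu of $K$ is $\G_n$-closed, so $K_n\subseteq K$ and $\G_{n+1}\subseteq\G(K)$. By induction, $K^*\subseteq K$. Together with Lemma~\ref{lem:minimal}(b), this proves (i). The first step gives the first half of (ii).

\medskip
\noindent\textbf{Third, strict incentives can be built from finitely many noisy observations.}

\begin{lemma}\label{lem:warmup}
For each $n$, fix a smallest $\G_n$-closed menu $v^n$. There is an obedient policy with a fixed finite number of stages, at the end of which the system can compute a $\G_n$-informed point $Z$ of this menu with all margins positive.
\end{lemma}
\begin{proof}
For $n=0$, the system knows $\G_0$, and Lemma~\ref{lem:minimal}(a) applies with no stages. Suppose that the system holds $Z$ for $v^n$, with margins at least $\delta>0$. Let $x=\varphi(s,U)$ be a $\G_{n+1}$-informed point of $v^{n+1}$ with positive margins, where $U$ is newly drawn by the system.

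Fix a \emph{schedule}: a sequence of points of $v^n$ that visits each element of a countable dense set infinitely often. Let $\mathcal{F}_t$ be generated by $\G_0$, $U$, and the costs that would be observed if the first $t$ terms of the schedule were played in the next $t$ stages. By the strong law of large numbers and continuity of the costs, $\G_{n+1}=\G(K_n)$ is contained in $\mathcal{F}_\infty$ up to null sets. By martingale convergence,
\begin{equation}\label{eq:estimate}
\hat x_t=\Ex[x\mid\mathcal{F}_t]\longrightarrow x,\qquad\text{w.p.1}.
\end{equation}
Each $\hat x_t$ is a point of $v^{n+1}$, by convexity. Fix $t$ so large that $\hat x_t$ has positive margins.

The system secretly tosses a coin whose probability of heads $\eta>0$ satisfies $\eta B\le(1-\eta)\delta$. On heads, it plays the first $t$ terms of the schedule. On tails, it plays $Z$ for $t$ stages. In each of these stages, play is $\G_n$-informed and has margins at least $(1-\eta)\delta-\eta B\ge0$. So it is obedient, by Lemma~\ref{lem:minimal}(c).

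Let the new point be $\hat x_t$ on heads, and the point $x^{\T}$ of $v^{n+1}$ on tails. It is $\G_{n+1}$-informed. The coin is independent of $(s,\hat x_t)$, and $x^{\T}$ has nonnegative margins by \eqref{eq:eqmargin}. So the new point has positive margins.
\end{proof}

We call the policy of Lemma~\ref{lem:warmup} for the menu $v^*$ the \emph{warm-up}. After it, the system can play any given point of $v^*$ with a small positive probability and $Z$ otherwise. This proves the second half of (ii).

\medskip
\noindent\textbf{Finally, a secret delay turns positive probability into probability one.}

A \emph{learning rule} on a menu is a policy, not necessarily obedient, that plays points $x^1,x^2,\dots$ of that menu.

\begin{lemma}\label{lem:delay}
Suppose that a learning rule on $v^*$ has margins $m_{ij}(x^t)\ge-g_t$, where $g_t\downarrow0$. There is a finite random time $T$, drawn independently and kept secret, for which the following policy is obedient: run the warm-up, play $Z$ for $T$ stages, and then start the rule afresh. If $g_t=O(t^{-1/2})$, we can take $\Pr(T\ge k)=O(k^{-1/2})$.
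\end{lemma}
\begin{proof}
Let $Z$ have margins at least $\delta>0$, and choose $\eta>0$ with $\eta B\le\delta(1-\eta)/2$. For $n\ge1$, let $d_n$ be the least positive integer with $g_{d_n}\le\delta(1-\eta)^n/2$. Put $t_n=d_1+\dots+d_n$ and $\Pr(T=t_n)=\eta(1-\eta)^{n-1}$.

Count stages from the end of the warm-up. Up to stage $t_1$, the system plays $Z$. Now let $t_n<k\le t_{n+1}$. With probability $(1-\eta)^n$, it still plays $Z$. With probability $\eta(1-\eta)^{n-1}$, it started the rule after stage $t_n$. Otherwise, the rule has run for more than $d_n$ stages. Given $T$, the state and the rule's play have the same joint law as if the rule had started at stage~1. So every margin in stage $k$ is at least
\[
\delta(1-\eta)^n-\eta(1-\eta)^{n-1}B-g_{d_n}\ge0 .
\]
All loads lie in $K^*$, so play is $\G^*$-informed, and Lemma~\ref{lem:minimal}(c) gives obedience. If $g_t=O(t^{-1/2})$, then $t_{n+1}=O((1-\eta)^{-2n})$. Hence $\Pr(T\ge k)=(1-\eta)^n=O(k^{-1/2})$.
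\end{proof}

It remains to supply a learning rule. Standard stochastic approximation \citep{robbins1951} is enough.

\begin{lemma}\label{lem:rule}
Let $K=K(v)$ with $v$ a $\G(K)$-closed menu, and let $\wbar$ be the complete information equilibrium load of the subnetwork $\E(K)$. There is a learning rule on $v$ that gives every item positive weight in every stage, and whose loads $u^t$ satisfy $u^t\to\wbar$ w.p.1 and $\Ex\|u^t-\wbar\|^2=O(1/t)$. Its margins are at least $-g_t$ for some $g_t\downarrow0$. If the costs are uniformly Lipschitz, then $g_t=O(t^{-1/2})$.
\end{lemma}
\begin{proof}
By the first step, w.p.1, $\wbar\in K$ and $\ip{\ell^s(\wbar)}{w-\wbar}\ge0$ for all $w\in K$. Let $\bar x$ be uniform on each $I_o$, and put $z^1=v(\bar x)$. In stage $t$, take the point of least norm in $X$ with load $z^t$, and mix it with weight $1/t$ on $\bar x$. Play this mixture $x^t$. Its load $u^t=(1-1/t)z^t+v(\bar x)/t$ uses every edge of $\E(K)$. Let $\hat c^t$ be the vector of observed costs, with zeros outside $\E(K)$. Let $z^{t+1}$ be the Euclidean projection of $z^t-\hat c^t/(\alpha(t+1))$ onto $K$.

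By \eqref{eq:mono}, $\ip{\ell^s(u^t)}{u^t-\wbar}\ge\alpha\|u^t-\wbar\|^2$. Since $\|u^t-z^t\|=O(1/t)$ and the costs are bounded,
\[
\ip{\ell^s(u^t)}{z^t-\wbar}\ge\alpha\|z^t-\wbar\|^2-O(1/t).
\]
Put $V_t=\|z^t-\wbar\|^2$. Projection is nonexpansive, $z^t-\wbar$ vanishes outside $\E(K)$, and $\hat c^t$ has a bounded conditional second moment. So for a constant $C\ge\max_{w,w'\in W}\|w-w'\|^2$,
\[
\Ex[V_{t+1}\mid s,\text{ the past}]\le\Big(1-\frac2{t+1}\Big)V_t+\frac{C}{t(t+1)} .
\]
Induction gives $\Ex V_t\le C/t$. Also, $V_t+C/t$ is a nonnegative supermartingale, so it converges w.p.1, and its limit is zero. The claims about $u^t$ follow.

Let $\gap^s(u)=\max_{w\in K}\ip{\ell^s(u)}{u-w}$. On $K$, this function is continuous and takes values in $[0,B]$. It vanishes at $\wbar$, and it is uniformly Lipschitz if the costs are. Since $u^t+x^t_i(v_j-v_i)\in K$, we have $m_{ij}(x^t)\ge-\Ex\gap^s(u^t)$. So $g_t=\sup_{t'\ge t}\Ex\gap^s(u^{t'})$ has the stated properties.
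\end{proof}

Apply Lemma~\ref{lem:delay} to this rule on $v^*$. The policy is obedient, and $w^k\to\wbar^s$ w.p.1 because $T$ is finite. In the Lipschitz case, counting stages from the end of the warm-up,
\[
\Ex\|w^k-\wbar^s\|\le\operatorname{diam}(W)\Pr(T\ge k/2)+\sup_{t\ge k/2}\Ex\|u^t-\wbar^s\|=O(k^{-1/2}).
\]
This proves (iii) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Rest Set Analysis}\label{sec:analysis}

We first compare the long-run outcomes of obedient policies with those of a one-shot game. We then characterize complete learning, without and with small payments, and close with examples.

\subsection{Comparison with One-Shot Information Design}

The system may prefer a low total cost $C^s(w)=\ip{\ell^s(w)}{w}$ to an equilibrium. In the long run, it can do exactly as well as a one-shot designer who is handed $\G^*$. No slack in the incentive constraints is required.

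\begin{proposition}\label{prop:cost}
Let $\mathcal{Q}^*$ be the set of $\G^*$-informed obedient strategies. Every stage of an obedient policy belongs to $\mathcal{Q}^*$. Conversely, let $q=\varphi(s,U)\in\mathcal{Q}^*$, with $U$ drawn by the system. Then $w^k\to w(q)$ in probability under some obedient policy. In particular, with infima over obedient policies $\pi$,
\[
\inf_\pi\inf_k\Ex C^s(w^k)=\inf_\pi\limsup_{k\to\infty}\Ex C^s(w^k)=\inf_{q\in\mathcal{Q}^*}\Ex C^s(w(q)).
\]
\end{proposition}
\begin{proof}
The first claim was shown after Lemma~\ref{lem:confine}. For the converse, use the menu $v=v^*$, and put $w=w(q)$ and $x=q\beta$. Lemma~\ref{lem:confine} gives $v(x)=w$. Hence the numbers $\mu_{ri}=\Ex[q_r\ip{\ell^s(w)}{v_i-a_r}]$, for $r$ and $i$ of the same pair, satisfy $\sum_{r,i}\beta_{ri}\mu_{ri}=0$. They are nonnegative by obedience, so $\beta_{ri}\mu_{ri}=0$ for all $r,i$. Therefore
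\[
m_{ij}(x)=\sum_r\beta_{ri}(\mu_{rj}-\mu_{ri})\ge0 .
\]
Consider the following rule. In stage $t$, with independent probability $1/t$, play the next term of a schedule for $v^*$, as in Lemma~\ref{lem:warmup}. Otherwise, play the estimate \eqref{eq:estimate} of $x$ based on the terms played so far. The number of these terms tends to infinity w.p.1, so the rule's play tends to $x$ in probability. Its margins tend to those of $x$, and Lemma~\ref{lem:delay} applies. The formula follows by bounded convergence.
\end{proof}

\subsection{Complete Learning}

Following \citet{wu2019}, learning is \emph{complete} if $w^k\to w^{s*}$ w.p.1.

\begin{proposition}\label{prop:complete}
The largest probability with which an obedient policy achieves $w^k\to w^{s*}$ equals the prior probability that $w^{s*}$ uses only edges of $\E^*$. In particular, some obedient policy learns completely if every edge $e$ satisfies at least one of the following conditions:
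\begin{itemize}
\item[(1)] Under the public belief dynamics, $e$ is used in some stage with positive probability.
\item[(2)] The free-flow time $\ell^s_e(0)$ is $\G_0$-measurable.
\end{itemize}
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}(ii), a limit of loads uses only edges of $\E^*$. If $w^{s*}$ uses only such edges, it equals $\wbar^s$, and Theorem~\ref{thm:main}(iii) applies. For the second claim, recall that $\wbar^s=w^{\G^*}$. An edge outside $\E^*$ has zero load and cannot satisfy (1), so it satisfies (2). With \eqref{eq:agree}, this gives $\ell^{\G^*}(\wbar^s)=\ell^s(\wbar^s)$. Hence $\wbar^s=w^{s*}$.
\end{proof}

Condition (1) covers the three-edge example of \citet{wu2019}, in which an unlucky observation makes travelers abandon a good edge. Condition (2) shows that it is enough to measure one number on each edge outside $\E^*$.

We next allow payments. A \emph{$\nu$-policy} also chooses, in each stage, a toll vector $\tau^k\in[-\nu,\nu]^{\E}$ that travelers learn only after their trip. Negative tolls are rebates. Obedience is defined by \eqref{eq:obedient} with $\ell^s+\tau^k$ in place of $\ell^s$. One might expect small tolls to attract travelers only to routes that are almost competitive. Their real effect can be much larger, because a secret toll is something that the system knows and travelers do not.

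Let $A\subseteq\R$ contain a route of every pair. View $A$ as a menu whose items are single routes, and let $K_A$ be its polytope. We call $A$ \emph{strictly closed} if there is $\kappa>0$ such that, for every $o$ and $r\in\R_o\setminus A$, some $y_r\in\conv\{a_{r'}:r'\in A\cap\R_o\}$ satisfies
\begin{equation}\label{eq:strict}
\ip{\ell^{\G(K_A)}(w)}{y_r-a_r}\le-\kappa\qquad\text{for all $w\in K_A$, w.p.1}.
\end{equation}

\begin{theorem}\label{thm:tolls}
Assume (A1) and (A2). There is a least strictly closed set of routes $A^*$, and it has the following properties.
\begin{itemize}
\item[(i)] For all sufficiently small $\nu$, every obedient $\nu$-policy uses only routes of $A^*$, w.p.1.
\item[(ii)] For every $\nu>0$, there is an obedient $\nu$-policy that, w.p.1, uses every route of $A^*$, makes payments in only finitely many stages, and converges to the complete information equilibrium load of the subnetwork $\E(K_{A^*})$.
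\end{itemize}
\end{theorem}
\begin{proof}
\emph{Confinement.} Let $A$ be strictly closed, and let $\nu D|\E|<\kappa$. Put $y_r=a_r$ for $r\in A$. Consider a stage of an obedient $\nu$-policy whose earlier loads lie in $K_A$, so that its strategy $q$ is $\G(K_A)$-informed. Let $w=w(q)$, $y=\sum_rq_ry_r$, and $\chi=\Ex\sum_{r\notin A}q_r$. As in Lemma~\ref{lem:confine}, obedience and \eqref{eq:strict} give
\[
\Ex\ip{\ell^s(w)}{y-w}\ge-\nu D|\E|\,\chi,\qquad\Ex\ip{\ell^s(y)}{y-w}\le-\kappa\chi .
\]
By \eqref{eq:mono}, $\chi=0$. By induction, the policy uses only routes of $A$.

\emph{Construction.} Fix $\nu>0$. Let the system draw $\tau$ once, uniformly from $[-\nu,\nu]^{\E}$. Consider the enlarged model with state $(s,\tau)$, costs $\ell^s+\tau$, and side information $\G_0\vee\sigma(\tau)$. It satisfies (A1) and (A2). In this model, a polytope $K$ reveals $\G(K)\vee\sigma(\tau)$, and the posterior mean costs are $\ell^{\G(K)}+\tau$.

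Take the menu $v^*$ of the enlarged model. By Lemma~\ref{lem:minimal}(b), two routes in the same lottery have equal posterior mean costs at any fixed load of its polytope, w.p.1. This is impossible for distinct routes, because $\tau$ has a density and is independent of $s$. So the menu is a set of routes $A_\nu$. Write $K=K_{A_\nu}$. Inequality \eqref{eq:closed} holds for almost every $\tau$, and hence for every $\tau$ in the cube. This means that, w.p.1,
\begin{equation}\label{eq:cube}
\ip{\ell^{\G(K)}(w)}{y_r-a_r}\le-\nu\|y_r-a_r\|_1\qquad\text{for all $w\in K$}.
\end{equation}
For $r\in\R_o\setminus A_\nu$ we have $y_r\ne a_r$, since $a_r$ is a vertex of $[0,D_o]^{\E}$ and routes are distinct. So $A_\nu$ is strictly closed. In particular, $K$ is a rest set of the original model.

Now run the warm-up of the enlarged model, and then play $Z$ until the time $T$ of Lemma~\ref{lem:delay}, charging $\tau$ throughout. After $T$, charge nothing and run the rule of Lemma~\ref{lem:rule} for the original costs. The computation in Lemma~\ref{lem:delay} shows that all margins after the warm-up, including the tolls in force, are nonnegative. These margins are the obedience constraints for deviations within $A_\nu$. By \eqref{eq:tower} and \eqref{eq:cube}, a deviation to $r\notin A_\nu$ is no better than a deviation to the mixture $y_r$, under any admissible tolls. So the policy is obedient. It uses every route of $A_\nu$ and converges to the equilibrium of $\E(K)$.

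\emph{Conclusion.} There are finitely many strictly closed sets. For small $\nu$, confinement applied to this policy shows that $A_\nu$ lies in each of them. So $A^*=A_\nu$ is the least one, and (i) follows. Part (ii) holds for small $\nu$, and hence for all $\nu>0$.
\end{proof}

For a finite state space with a full-support prior, $A^*$ has a simple description. A \emph{conjecture} on $A$ is a joint distribution over a cell of the partition $\G(K_A)$ and a load in $K_A$. It assigns each route an expected cost, using the posterior mean costs of the cell. Start from the routes used by $q^{\T}$, and keep adding every route that is cheapest for its pair under some conjecture on the current set. By \eqref{eq:strict}, this process stays inside $A^*$. By the minimax theorem, it stops only at a strictly closed set. So it stops at $A^*$. Thus $A^*$ is a set closed under rational behavior in the sense of \citet{basu1991}, with information that grows along with the set.

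A conjecture may put the whole demand on a single random route. This is what makes the next result possible. Recall that a two-terminal network is \emph{series-parallel} if it is built from single edges by series and parallel composition.

\begin{proposition}\label{prop:sp}
Consider a series-parallel network with one origin-destination pair, in which every path is a route, and let $\rho\ge1$. There is a constant $\Gamma$, depending only on the network and $\rho$, with the following property. Suppose that (A1) and (A2) hold and, for some $F>0$ and $H\ge\Gamma F$,
\[
0\le\Ex\ell^s_e(0)\le F,\qquad H\le\Ex\ell^s_e(D)\le\rho H,\qquad\text{for all $e\in\E$}.
\]
Then, for every $\nu>0$, some obedient $\nu$-policy learns completely.
\end{proposition}
\begin{proof}
Consider the game with the known affine costs
\[
\tilde\ell_e(z)=(1-z/D)\,\Ex\ell^s_e(0)+(z/D)\,\Ex\ell^s_e(D).
\]
For every strategy $q$, we have $\tilde\ell(w(q))=\sum_rq_r\Ex\ell^s(a_r)$. Take expectations in \eqref{eq:strict} at the loads $a_r$ with $r\in A^*$, and average them with weights $q_r$. This shows that $A^*$ is a closed menu for $\tilde\ell$. By Lemma~\ref{lem:confine}, the equilibrium load of $\tilde\ell$ lies in $K_{A^*}$. By Theorem~\ref{thm:tolls}, it suffices to show that this equilibrium uses every edge when $\Gamma$ is large.

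Suppose not. Normalize $D=H=1$, and take a sequence of counterexamples with $F\to0$. Along a subsequence, the unused edge is fixed, the equilibria converge, and the costs converge to linear functions $\tilde\ell_e(z)=h_ez$ with $h_e\in[1,\rho]$. The limit is an equilibrium with an unused edge. However, with these costs and positive demand, an equilibrium of a series-parallel network uses every edge. This follows by induction on the construction of the network. In a series composition, both parts carry the whole demand. In a parallel composition, an unused part would have zero cost while the other has positive cost, so both parts carry positive demand. In either case, the flow on each part is an equilibrium of that part.
\end{proof}

The hypothesis involves only the expected costs of an empty and of a fully loaded edge. In contrast to \citet{macault2022}, demand is constant, and no edge needs to be near saturation in any equilibrium.

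\subsection{Examples and Discussion}

In both examples, the demand is 1 and there is no side information. We use the congestion function
\[
h(z)=z+H\max\{2z-1,0\},\qquad H>0,
\]
so an edge jams only when it carries more than half of the demand.

\emph{Three parallel edges.} Let $s_1,s_2\in\{0,1\}$ be independent fair bits, and let
\[
\ell^s_1=h+\gamma s_1,\qquad\ell^s_2=h+\gamma(1-s_1),\qquad\ell^s_3=h+2fs_2,
\]
where $\gamma\ge0$ and $f>\frac12+\gamma$. When $s_2=0$, the true equilibrium uses edge 3. No policy that sends only public messages ever tries it. Indeed, until edge 3 is used, messages are independent of $s_2$, and its expected cost is at least $f$. One of the other two edges always has a cost of at most $\frac12+\gamma$.

If $\gamma=0$, private recommendations do no better, because $\{(\frac12,\frac12,0)\}$ is a rest set. But for every $\gamma>0$, they achieve complete learning if and only if
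\begin{equation}\label{eq:threshold}
f<\tfrac12(1+H+\gamma).
\end{equation}
To see this, suppose that edge 3 is not in $\E^*$. The set $K^*$ contains the prior equilibrium, so $\G^*=\sigma(s_1)$. It therefore also contains the two distinct equilibria given $s_1$. Its menu has at least two lotteries with disjoint supports, so $K^*$ is the whole segment from $a_1$ to $a_2$. This segment is a rest set exactly when some substitute $y_3=(p,1-p,0)$ has cost at most $f$ at all its loads and for both values of $s_1$. Since $h$ is convex, the largest such cost is $\max\{p,1-p\}(1+H+\gamma)$. So the segment is a rest set exactly when \eqref{eq:threshold} fails. Theorem~\ref{thm:main} and Proposition~\ref{prop:complete} give the claim.

The mechanism is easy to describe. Once the system knows $s_1$, it sends slightly more than half of the travelers to the cheaper edge, but fewer than would go there in equilibrium. This makes them strictly prefer to obey. It spends that slack on rare days when it jams edge 1 or edge 2, chosen by a coin. Only on those days does it send a few travelers to edge 3. They infer that one of the familiar edges is jammed, but not which one. An arbitrarily small uncertainty $\gamma$, unrelated to edge 3, thus raises the largest expected cost that travelers will try from about $\frac12$ to about $\frac12(1+H)$.

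\emph{The Wheatstone network.} The routes are $\{1,4\}$, $\{2,5\}$ and $\{1,3,5\}$, where edge 3 is the bridge. Let $s$ be a fair bit, and let
\[
\ell^s_1=\ell^s_5=h,\qquad\ell^s_2=\ell^s_4=h+1,\qquad\ell^s_3=h+4s .
\]
Suppose that shares $z$ and $1-z$ take the two outer routes. Their average cost is $h(z)+h(1-z)+1$, whereas the expected cost of the bridge route is $h(z)+h(1-z)+2$. So the outer routes form a strictly closed set for every $H$. By Theorem~\ref{thm:tolls}(i), the bridge is never tried, even with small payments. Yet the true equilibrium uses it when $s=0$. Hence the series-parallel assumption cannot be dropped from Proposition~\ref{prop:sp}.

\section{Concluding Remarks}\label{sec:conclude}

We have characterized what an information system can discover through obedient private recommendations in a routing game with strongly increasing costs. The answer is the least rest set, or, with arbitrarily small secret payments, the least strictly closed set of routes. Both are determined by the network, the costs, the prior and the side information, and neither depends on the noise.

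These are results about what is possible. Our policies may need a very long initial phase, and they may create jams on purpose during it. We do not bound the expected length of that phase, and we do not give an efficient algorithm for computing $K^*$. Finding the fastest obedient policy, and the least congestion that it must create, is a natural next problem.

Another direction concerns commuters who remember their own trips. The impossibility results use only the obedience inequalities and the fact that unused edges are not observed, so such memory cannot enlarge the discoverable network. Our constructions, however, require that travelers do not see the history. It remains open how much of $\E^*$ can be learned when they see part of it.

\end{document}
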